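# Instance-Optimal Regret in Adversarial MDPs with Off-Policy Feedback and Known Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in *adversarial* Markov decision processes with known transitions, when all the feedback comes from a fixed and unknown *colleague*'s policy. Existing algorithms have regret $\tilde{\mathcal O}(\mathcal D\sqrt T)$, where $\mathcal D$ is a dissimilarity between the comparator and the colleague. We determine what can replace $\mathcal D$. For every MDP, colleague and comparator class, we characterize all the attainable comparator-dependent coefficients of $\sqrt T$, up to a factor logarithmic in the horizon $L$ and independent of the numbers of states and actions. The lower bound applies to learners that know the colleague's policy, while the matching algorithm does not know it. Since that algorithm is not efficient, we also give a polynomial-time one. With high probability, its regret is at most $\tilde{\mathcal O}(\sqrt{L\mathcal DT})$ against all comparators simultaneously.

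## 1 Introduction

Reinforcement learning agents often have to act while learning from the experience of others. Adversarial Markov decision processes (MDPs; Even-Dar et al., 2009; Zimin and Neu, 2013) with *off-policy feedback* model this situation when the rewards change arbitrarily over time. The learner is evaluated on its own policies, but it only sees the trajectories and rewards of a colleague. Since it cannot explore, its regret against a comparator must depend on how well the colleague covers that comparator.

Gabbianelli et al. (2023) introduced this feedback model for bandits. Anonymous (2023) extended it to MDPs with known transitions (see also Bacchiocchi et al., 2024). The pessimistic algorithms P-REPS and P-REPS+, designed for a known and an unknown colleague respectively, come with the high-probability bound

$$R_T\le\tilde{\mathcal O}\big(\mathcal D\sqrt T\big),\qquad \mathcal D=\sum_{x,a}\frac{q^*(x,a)}{q^{\pi_C}(x,a)}.\tag{1}$$

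Here $q^*$ and $q^{\pi_C}$ are the occupancy measures of the comparator and of the colleague. For bandits with a known colleague, Gabbianelli et al. (2023) reduce $\mathcal D$ to $\sqrt{\mathcal D}$ in expectation, by tuning the learning rate to the comparator.

These results fix a measure of dissimilarity in advance. We ask instead: *given an MDP and a colleague, for which functions $B$ can a learner guarantee regret $B(q^*)\sqrt T$ against all comparators at once?*

**Original contributions.** We answer this question on every instance, up to a factor logarithmic in the horizon $L$. We associate with $B$ a Gaussian value $\mathcal V(B)$, built from the probabilities that the colleague visits two state-action pairs in the same episode.

- If $\mathcal V(B)\le0$, a learner that does not know the colleague attains $6B$. With an additional logarithmic factor, the bound holds with high probability (Theorem 5.1).
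- If any learner attains $B$, even knowing the colleague, then $\mathcal V(6JB)\le0$, where $J=1+\lceil\log_2L\rceil$ (Theorem 3.1).
- A polynomial-time learner replaces $\mathcal D$ in (1) by $\sum_{x,a}q^*(x,a)/\sqrt{q^{\pi_C}(x,a)}\le\sqrt{L\mathcal D}\le\mathcal D$. This holds for every $T$, with high probability, and without knowledge of the colleague or of the comparator (Theorem 4.1).

The last bound is tight up to logarithms in the worst case. On other instances, the first one is smaller by a polynomial factor in the horizon or in the number of states.

**Paper structure.** Section 2 describes the setting. Section 3 introduces the Gaussian value and the lower bound. Sections 4 and 5 present the efficient and the instance-optimal algorithm, and Section 6 concludes. Related work is discussed in Appendix A, and the proofs are in Appendices B–D.

## 2 Problem Formulation

### 2.1 Adversarial Markov Decision Processes

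We consider an episodic loop-free MDP with a finite state space $X$, a finite action space $A$ and a known transition function $P$. The states form layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and transitions go from each layer to the next. Without loss of generality, every state is reachable under some policy.

A *pair* is $e=(x,a)$ with $x\ne x_L$, and $k(e)$ is its layer. Policies $\pi(a|x)$ are Markovian, and $\pi_C$ is the fixed policy of the colleague. We work with rewards, which are equivalent to losses through $r_t=1-\ell_t$.

> **Algorithm 1** Learner-Environment Interaction
>
> For $t=1,\dots,T$:
> 1. The adversary picks a reward $r_t(e)\in[0,1]$ for every pair, possibly at random and depending on all the previous episodes.
> 2. The learner picks a policy $\pi_t$ without seeing $r_t$.
> 3. A trajectory is drawn from $\pi_C$ and $P$, independently of everything so far. Let $Z_t(e)\in\{0,1\}$ indicate whether it contains $e$.
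> 4. The learner observes $Z_t$ and the rewards $r_t(e)$ with $Z_t(e)=1$.

Given a confidence level $\delta\in(0,1]$, we set

$$d=|X||A|,\qquad \iota=2\ln(4dT/\delta),\qquad J=1+\lceil\log_2L\rceil .$$

The expectation $\mathbb E_t$ conditions on everything that precedes Step 3 of episode $t$. Products, quotients, roots, signs and absolute values of vectors are entrywise. The entrywise product of matrices is denoted by $\circ$.

### 2.2 Occupancy Measures

The occupancy measure $q$ of a policy gives the probability $q(e)$ of visiting each pair. These vectors form a polytope $\Delta(P)$, on which $\sum_eq(e)=L$. Each $q\in\Delta(P)$ is realized by the policy $\pi(a|x)\propto q(x,a)$ (Zimin and Neu, 2013), so we identify policies with occupancy measures.

We write $q_t$ for the learner's occupancy measure, $p=q^{\pi_C}$ for the colleague's, and $\mathcal D(q)=\sum_{e:q(e)>0}q(e)/p(e)$. A pair is *covered* if $p(e)>0$.

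### 2.3 Cumulative Regret

The regret against $q\in\Delta(P)$ is $R_T(q)=\sum_{t=1}^T\langle q-q_t,r_t\rangle$. A *comparator class* is a nonempty compact set $\Pi\subseteq\Delta(P)$ whose elements only visit covered pairs. A *profile* is a continuous function $B:\Pi\to\mathbb R$.

**Definition 2.1 (Attainable profile).** *A profile $B$ is attainable if there are learners, one for each $T$, such that*

$$\sup_{\rm adversary}\ \mathbb E\max_{q\in\Pi}\big[R_T(q)-\sqrt T\,B(q)\big]\le o(\sqrt T).$$

Constant profiles correspond to the minimax regret $R^*_T(\Pi)=\inf_{\rm learner}\sup_{\rm adversary}\mathbb E\max_{q\in\Pi}R_T(q)$. In both notions, the learner is allowed to depend on $\pi_C$.

## 3 The Limits of Off-Policy Learning

In this section, we define the Gaussian value and show that no learner can substantially beat it.

### 3.1 The Gaussian Value

On the covered pairs, let $Y_t=Z_t/p$ and define the *coverage kernel*

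$$K=\mathbb E[Y_tY_t^\top],\qquad K(e,f)=\frac{\mathbb P(\text{the colleague visits both }e\text{ and }f)}{p(e)\,p(f)} .$$

The dissimilarity $\mathcal D(q)=\sum_eq(e)K(e,e)$ only uses the diagonal of $K$. For a positive semidefinite matrix $M$ with nonnegative entries, we write $\|v\|_M=(|v|^\top M|v|)^{1/2}$.

The importance-weighted estimate $rY_t$ of a vector $r$ has second moment $K\circ rr^\top$. This suggests a game in which the adversary steers a Gaussian walk with covariances of this form. Let $\mathcal C$ be the set of positive semidefinite matrices with unit diagonal, and let

$$(\mathcal T_Mf)(\xi)=\max_{C\in\mathcal C}\ \mathbb E_{g\sim\mathcal N(0,M\circ C)}\,f(\xi+g).$$

**Definition 3.1 (Gaussian value).** *Let $\Phi_B(\xi)=\max_{q\in\Pi}[\langle q,\xi\rangle-B(q)]$. The Gaussian value of $B$ is*

$$\mathcal V(B)=\sup_{n\ge1}\big(\mathcal T_{K/n}^{\,n}\Phi_B\big)(0).$$

*The profile $B$ is admissible if $\mathcal V(B)\le0$. The width of $\Pi$ is $\mathcal W(\Pi)=\mathcal V(0)$.*

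The shifted profile $B+\mathcal V(B)$ is always admissible. Admissible profiles are nonnegative, because $\mathcal V(B)\ge\Phi_B(0)$ by Jensen's inequality. The following estimates make the definition concrete.

**Proposition 3.1.**

1. *If $g$ has independent entries $g(e)\sim\mathcal N(0,1/p(e))$, then $\mathbb E\,\Phi_B(g)\le\mathcal V(B)\le\mathbb E\,\Phi_B(\sqrt L\,g)$.*
2. *If $\Pi$ is finite and $\sigma=\max_{q,q'\in\Pi}\|q-q'\|_K$, then $\sigma/\sqrt{2\pi}\le\mathcal W(\Pi)\le\sigma\sqrt{2\ln|\Pi|}$.*
3. *Let $p_{\min}$ be the least positive entry of $p$. The profile $B(q)=\big(1+\sqrt{2\ln(2d/p_{\min})}\big)\sum_eq(e)/\sqrt{p(e)}$ is admissible.*

### 3.2 Regret Lower Bound

**Theorem 3.1.** *Fix any MDP, colleague, class $\Pi$ and profile $B$. Every sequence of learners, even with knowledge of $\pi_C$, satisfies*

$$\liminf_{T\to\infty}\ \frac1{\sqrt T}\ \sup_{\rm adversary}\mathbb E\max_{q\in\Pi}\Big[R_T(q)-\frac{\sqrt T}{6J}B(q)\Big]\ \ge\ \frac{\mathcal V(B)}{6J}.$$

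The proof has two ingredients. First, the adversary hides a small drift behind noise that is correlated across layers at every dyadic scale. The Markov property of the colleague then implies that no estimator improves on importance weighting by more than $\mathcal O(J)$, in any direction.

Second, after each episode the adversary resamples the part of the drift that the observation has revealed. The learner therefore gains exactly nothing in expectation, while the cumulative rewards fluctuate as much as the estimation error.

## 4 Efficient Algorithm with Unknown Policy

We first improve (1) while keeping its format: an explicit bound, valid for every $T$ with high probability, and attained in polynomial time.

### 4.1 Algorithm

Algorithm 2 works in epochs of doubling length. It uses an upper estimate $u$ of $p$ and the weighted divergence

$$D_w(q\|q')=\sum_ew(e)\Big(q(e)\ln\frac{q(e)}{q'(e)}-q(e)+q'(e)\Big).$$

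> **Algorithm 2** Self-Normalized Pessimistic REPS
>
> **Require:** $P$, $T$, $\delta$.
>
> Play any policy in episode 1. Then, for each $n\in\{1,2,4,\dots\}$ with $n<T$:
> 1. Set $N=\sum_{t\le n}Z_t$, $\ u=(\sqrt N+4\sqrt\iota)^2/n$ and $w=\sqrt{n/u}$.
> 2. Set all entries of $\tilde q_{n+1}$ to $1/(dT)$ and all entries of $S_n$ to $1/d^2$.
> 3. For $t=n+1,\dots,\min\{2n,T\}$:
>    - Play $q_t=\arg\min_{q\in\Delta(P)}D_w(q\|\tilde q_t)$.
>    - Set $y_t=r_tZ_t/u$ and $S_t=S_{t-1}+(q_ty_t)^2$.
>    - Set $\hat r_t=y_t\big(1-2\sqrt\iota\,q_ty_t/\sqrt{S_t}\big)$ and $\tilde q_{t+1}=q_t(1+\hat r_t/w)$.

Each pair has its own learning rate $1/w(e)$, so no tuning to the comparator is needed. The correction in $\hat r_t$ lowers the estimate of a pair when the learner relies on it, which cancels the learner's own estimation noise. It adapts a device of Zhang and Cutkosky (2022). As in P-REPS, each episode requires one convex projection onto $\Delta(P)$.

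### 4.2 Regret Upper Bound

**Theorem 4.1.** *For every colleague and adversary, with probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all $q\in\Delta(P)$,*

$$R_T(q)\ \le\ 60\,\iota\sum_eq(e)\min\Big\{T,\sqrt{T/p(e)}\Big\}\ \le\ 60\,\iota\sqrt{L\,\mathcal D(q)\,T}.$$

The logarithmic factor has the same order as for P-REPS+, and the coefficient improves by at least $\sqrt{\mathcal D(q)/L}\ge1$. The first bound remains informative when $\mathcal D(q)=\infty$, provided that $q$ rarely visits uncovered pairs.

## 5 Instance-Optimal Algorithm with Unknown Policy

We now match Theorem 3.1 without knowing the colleague's policy.

### 5.1 Algorithm

Let $\hat p_t=\frac1t\sum_{s\le t}Z_s$ and $\beta=\sqrt{8T}$. A short warm-up produces an estimate $\tilde K$ of the kernel and a set $\hat\Pi$ of retained comparators. The learner then follows the gradient of the smoothed potentials $\bar U_k$, where

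$$U_0(\xi)=\max_{q\in\hat\Pi}[\langle q,\xi\rangle-\beta B(q)],\qquad U_{k+1}=\mathcal T_{2\tilde K}U_k,\qquad \bar U_k(\xi)=\mathbb E_{g\sim\mathcal N(0,T\,\mathrm{Id})}U_k(\xi+g).$$

> **Algorithm 3** Gaussian Potential Policy Search
>
> **Require:** $T$, $\Pi$, $B$, threshold $\tau\in(0,1]$, pessimism level $\lambda\ge0$.
> 1. Play arbitrarily for $n_0=\lceil T^{1/4}\rceil$ episodes.
> 2. Let $\hat{\mathcal E}=\{e:\hat p_{n_0}(e)\ge\tau/2\}$, and let $\hat\Pi$ contain the comparators supported on $\hat{\mathcal E}$. If $\hat\Pi$ is empty, play arbitrarily until the end. Otherwise pick $q_0\in\arg\min_{\hat\Pi}B$ and index all vectors by $\hat{\mathcal E}$.
> 3. Set $\tilde K=\frac12\mathrm{Id}+\frac1{n_0}\sum_{t\le n_0}(Z_t/\hat p_{n_0})(Z_t/\hat p_{n_0})^\top$, $\ b_{n_0+1}=\hat\xi_{n_0}=0$ and $S_{n_0}=1$.
> 4. For $t=n_0+1,\dots,T$:
>    - Play $q_t=\nabla\bar U_{T-t}(\hat\xi_{t-1})$.
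>    - Set $S_t=S_{t-1}+\|q_t-q_0\|^2_{\tilde K}$ and $h_t=\operatorname{sign}(q_t-q_0)\,\big(\tilde K|q_t-q_0|\big)/\sqrt{S_t}$.
>    - Set $b_{t+1}=b_t+Z_t(r_t-b_t)$.
>    - Set $\hat\xi_t=\sum_{s=n_0+1}^t(b_s-\lambda h_s)+b_{t+1}/\hat p_t$.

The vector $b_t$ stores the last reward observed at each pair. It is what makes knowledge of $\pi_C$ unnecessary. Indeed, the unbiased estimates $\tilde r_t=b_t+(r_t-b_t)Y_t$ telescope:

$$\sum_{s=n_0+1}^t\tilde r_s=\sum_{s=n_0+1}^tb_s+\frac{b_{t+1}}p.\tag{2}$$

The unknown vector $p$ appears only once, so the error of replacing it with $\hat p_t$ does not accumulate.

### 5.2 Regret Upper Bound

Let $\Pi_\tau$ contain the comparators in $\Pi$ that only visit pairs with $p(e)\ge\tau$.

**Theorem 5.1.** *There is an absolute constant $c$ such that the following holds for every MDP, colleague, class $\Pi$, profile $B$, threshold $\tau$, number of episodes $T$ and adversary. Let $B^*=B+\mathcal V(B)$ and $\Gamma=L\lceil T^{1/4}\rceil+c\,(d/\tau)^c\iota^4$.*

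*(a) With $\lambda=0$, and with $\delta=1/T$ in the definition of $\iota$, Algorithm 3 satisfies*

$$\mathbb E\max_{q\in\Pi_\tau}\big[R_T(q)-6\sqrt T\,B^*(q)\big]\le\Gamma.$$

*(b) With $\lambda=3\sqrt\iota$, with probability at least $1-\delta$, it satisfies*

$$R_T(q)\le27\,\iota\sqrt T\,B^*(q)+\Gamma\qquad\text{for all }q\in\Pi_\tau .$$

The learner does not need to know $\mathcal V(B)$. With $\tau=T^{-1/(4c)}$, the remainder is $\mathrm{poly}(d)\,T^{1/4}\iota^4$, and $\Pi_\tau=\Pi$ for all large $T$. Combining part (a) with Theorem 3.1 gives our main result.

**Corollary 5.2.** *For every MDP, colleague and comparator class,*

$$B\text{ admissible}\ \Longrightarrow\ 6B\text{ attainable},\qquad\quad B\text{ attainable}\ \Longrightarrow\ 6JB\text{ admissible}.$$

*Moreover,*

$$\frac{\mathcal W(\Pi)}{6J}\le\liminf_{T\to\infty}\frac{R_T^*(\Pi)}{\sqrt T}\le\limsup_{T\to\infty}\frac{R_T^*(\Pi)}{\sqrt T}\le6\,\mathcal W(\Pi).$$

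*The upper bounds are achieved without knowledge of $\pi_C$.*

Thus, if any learner tailored to the colleague attains $B$, then Algorithm 3 with input $6JB$ attains $36JB$. The next two examples use Proposition 3.1(2) to compare this with bounds based on $\mathcal D$, as $T\to\infty$. In both, $A=\{0,1\}$ and $\Pi=\{q^0,q^1\}$, where $q^a$ always plays $a$.

**Example 5.1 (Horizon).** Each inner layer has two states $0$ and $1$, and action $a$ leads to state $a$. Let $L\ge4$ and $\epsilon\le1/L$. We compare two colleagues, both with $\mathcal D:=\mathcal D(q^1)=\Theta(L/\epsilon)$.

- The first starts with action 1 with probability $\epsilon$ and then repeats its initial action. Then $\|q^1-q^0\|_K^2\ge L^2/\epsilon$. The minimax regret is $\Omega(\sqrt{L\mathcal DT}/\log L)$, so Theorem 4.1 is tight up to logarithms.
- The second plays 1 with probability $\sqrt\epsilon$, independently at each step. Then $\langle|q^1-q^0|,Y_t\rangle$ is a sum of $L$ one-dependent variables, each with mean 2 and second moment at most $1/\epsilon+4$. Hence $\|q^1-q^0\|_K^2\le4L^2+3L(1/\epsilon+4)\le10L/\epsilon$, and the minimax regret is $\mathcal O(\sqrt{\mathcal DT})$.

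**Example 5.2 (States).** Let $L=2$, let each initial action lead uniformly to its own set of $s$ states, and let the colleague play uniformly. The coefficient of $\sqrt T$ has order $s$ in (1) and order $\sqrt s$ in Theorem 4.1. However, $\langle|q^1-q^0|,Y_t\rangle\le6$, so Algorithm 3 has a constant coefficient.

**Remark 5.1 (Computation).** The potentials $U_k$ solve a dynamic program in dimension up to $d$, and we do not claim that they can be computed efficiently. For $\lambda=0$, a variant needs only one maximization of $\langle q,\xi\rangle-\beta B(q)$ per episode, and loses a factor $\sqrt L$ (Appendix D.3).

## 6 Conclusions and Future Works

We characterized the attainable regret bounds for every adversarial MDP with off-policy feedback and known transitions, up to a factor logarithmic in the horizon. Within this factor, knowing the colleague's policy does not help. We also obtained a square-root dependence on the dissimilarity in polynomial time.

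Our lower bound is asymptotic, holds in expectation, and uses an adversary that reacts to the colleague's past trajectories. It would be interesting to obtain a finite-time version and to treat oblivious adversaries. We also leave open whether the factor $J$ can be removed, whether the optimal bounds can be attained efficiently, and how the characterization changes under unknown transitions.

## A Related Work

**Online Learning with Off-Policy Feedback.** The closest works are Gabbianelli et al. (2023), Anonymous (2023) and Bacchiocchi et al. (2024). The last one also gives a lower bound showing that a dependence on the dissimilarity is unavoidable. Theorem 3.1 concerns each instance separately. Off-policy feedback is a form of partial monitoring, for which Lattimore (2022) characterizes the growth rate of the minimax regret through an information ratio. Our concern is the coefficient of $\sqrt T$ and its dependence on the comparator.

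**Off-Policy Reinforcement Learning.** With stochastic rewards, pessimism yields guarantees under single-policy coverage (Rashidinejad et al., 2021). The sum in Theorem 4.1 is an adversarial counterpart of the instance-dependent bound of Yin and Wang (2021). Weighting by occupancy ratios is known as marginalized importance sampling (Xie et al., 2019).

**Comparator-Dependent Regret.** Foster et al. (2015) study achievable adaptive bounds under full information through offset sequential complexities. Lattimore (2015) describes the regret frontier of on-policy bandits. Our value $\mathcal V$ is an offset sequential complexity, in the form of a sublinear Gaussian expectation (Peng, 2019).

**Techniques.** Algorithm 2 combines O-REPS (Zimin and Neu, 2013), the Prod update (Cesa-Bianchi et al., 2007) and weighted entropies (see Chen et al., 2021). The self-normalized penalties of both algorithms adapt the regularizer of Zhang and Cutkosky (2022).

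Algorithm 3 is a relaxation in the sense of Rakhlin et al. (2012), smoothed as in Abernethy et al. (2014) and Krylov (2020). Its estimator is doubly robust (Dudík et al., 2011), with the last observation as a baseline, as in Wei and Luo (2018). Its analysis uses the auxiliary iterates of Nemirovski et al. (2009).

The lower bound uses a forward-backward martingale decomposition in the spirit of Lyons and Zheng (1988), together with a Kalman update. Its dyadic decomposition is the one behind the Rademacher–Menshov inequality and private counting (Dwork et al., 2010). Finally, $K$ is a symmetrized Martin kernel, which Benjamini et al. (1995) relate to hitting probabilities.

## B Gaussian Value and Lower Bound

We repeatedly use two standard facts.

- If $M\preceq M'$ and $C\succeq0$, then $M\circ C\preceq M'\circ C$ (Schur's product theorem).
- For convex $f$, the quantity $\mathbb E_{g\sim\mathcal N(0,M)}f(g)$ is nondecreasing in $M$ for the order $\preceq$ (Jensen's inequality).

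The operator $\mathcal T_M$ is monotone and subadditive. It commutes with the addition of affine functions, and it preserves convexity and Lipschitz constants. Since $\|q\|_2\le\sqrt L$ on $\Delta(P)$, the function $\Phi_B$ is $\sqrt L$-Lipschitz.

### B.1 Proof of Proposition 3.1

*Part 1.* For the lower bound, take $n=1$ and $C=\mathrm{Id}$. For the upper bound, $Y_t$ has $L$ nonzero entries, so Cauchy–Schwarz gives $K\preceq L\operatorname{diag}(1/p)$. Hence $K\circ C\preceq L\operatorname{diag}(1/p)$ for every $C\in\mathcal C$.

*Part 2.* Since $|C(e,f)|\le1$, we have $v^\top(K\circ C)v\le\|v\|_K^2$. Equality holds for $C=ss^\top$, where $s$ is a $\pm1$ vector with $sv=|v|$. Taking $n=1$ and two comparators at distance $\sigma$ gives $\mathcal W(\Pi)\ge\mathbb E\langle q-q',g\rangle^+=\sigma/\sqrt{2\pi}$.

The same variance bound gives

$$\mathcal T_{K/n}\,e^{\langle v,\cdot\rangle}\le e^{\|v\|_K^2/(2n)}e^{\langle v,\cdot\rangle}.\tag{3}$$

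Fix $q'\in\Pi$ and $\mu>0$, and let $f(\xi)=\mu^{-1}\ln\sum_{q\in\Pi}e^{\mu\langle q-q',\xi\rangle}$. By Jensen's inequality and (3), $\mathcal T_{K/n}f\le f+\mu\sigma^2/(2n)$. As $\Phi_0\le f+\langle q',\cdot\rangle$, we obtain $\mathcal W(\Pi)\le\mu^{-1}\ln|\Pi|+\mu\sigma^2/2$. It remains to optimize $\mu$.

*Part 3.* Let $s=\sqrt{2\ln(2d/p_{\min})}\ge1$. The sum $\sum_eq(e)/\sqrt{p(e)}$ lies in $[L,L/\sqrt{p_{\min}}]$. Therefore

$$\Phi_B(\xi)\le\frac L{\sqrt{p_{\min}}}\Big(\max_e\sqrt{p(e)}\,\xi(e)-s\Big)^+-L\le\frac L{\sqrt{p_{\min}}}\sum_e\exp\Big(s\sqrt{p(e)}\,\xi(e)-s^2\Big)-L.$$

By (3), $\mathcal V(B)\le Ld\exp(-s^2/2)/\sqrt{p_{\min}}-L\le0$. ∎

### B.2 Near-Optimality of Importance Weighting

Let $e_0,\dots,e_{L-1}$ be the pairs of one trajectory of the colleague. They form a Markov chain. Let $\mathcal I$ be the family of dyadic intervals of $\{0,\dots,2^{J-1}-1\}$, including the singletons. Each point belongs to exactly $J$ of them.

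**Lemma B.1.** *Let $W_0,\dots,W_{L-1}$ be real functions of the trajectory. Set $W_k=0$ for $k\ge L$ and $W_I=\sum_{k\in I}W_k$. Then*

$$\mathbb E\Big(\sum_{k<L}\mathbb E[W_k\mid e_k]\Big)^2\le4J\sum_{I\in\mathcal I}\mathbb E\,W_I^2 .$$

*Proof.* Let $S=\sum_k\mathbb E[W_k\mid e_k]$, and split it as $S=S_{\le k}+S_{>k}$. The Markov property gives

$$\begin{aligned}M_k&:=\mathbb E[S\mid e_0,\dots,e_k]=S_{\le k}+\mathbb E[S_{>k}\mid e_k],\\ M'_k&:=\mathbb E[S\mid e_k,\dots,e_{L-1}]=\mathbb E[S_{\le k}\mid e_k]+S_{>k}.\end{aligned}$$

Let $D_0=M_0$ and $D'_0=0$. For $i\ge1$, let $D_i=M_i-M_{i-1}$ and $D_i'=M'_i-M'_{i-1}$. Since $M_0'=S$,

$$\mathbb E[S\mid e_k]=M_k+M_k'-S=\sum_{i\le k}(D_i+D_i').$$

The sequence $(M_k)$ is a martingale and $(M'_k)$ is a reverse martingale. So each of the families $(D_i)$ and $(D'_i)$ is orthogonal in $L^2$, with squared norms summing to at most $\mathbb ES^2$. Moreover,

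$$\mathbb ES^2=\sum_k\mathbb E\big[W_k\,\mathbb E[S\mid e_k]\big]=\sum_i\mathbb E\Big[(D_i+D_i')\sum_{k\ge i}W_k\Big].$$

Partition each suffix $\{i,\dots,2^{J-1}-1\}$ into a family $\mathcal I_i$ of at most $J$ dyadic intervals. Set $D_I=\sum_{i:I\in\mathcal I_i}D_i$. By orthogonality, $\sum_I\mathbb ED_I^2\le J\,\mathbb ES^2$. Hence

$$\sum_i\mathbb E\Big[D_i\sum_{k\ge i}W_k\Big]=\sum_I\mathbb E[D_IW_I]\le\Big(J\,\mathbb ES^2\sum_I\mathbb EW_I^2\Big)^{1/2}.$$

The same bound holds for $(D_i')$. Adding the two bounds and squaring proves the claim. ∎

Fix $C\in\mathcal C$. On the covered pairs, define

$$\Sigma(e,f)=C(e,f)\,\frac{\#\{I\in\mathcal I:k(e),k(f)\in I\}}J .$$

This matrix is positive semidefinite, with unit diagonal. Let $H$ be the random matrix that selects the coordinates $e_0,\dots,e_{L-1}$. The singletons in $\mathcal I$ give $H\Sigma H^\top\succeq\mathrm{Id}/J$, and the trace gives $H\Sigma H^\top\preceq L\,\mathrm{Id}$. Define

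$$G=H^\top(H\Sigma H^\top)^{-1}H,\qquad F=\mathbb E\,G\succeq\operatorname{diag}(p)/L\succ0 .$$

The matrix $F$ is the Fisher information for the mean of a Gaussian vector with covariance $\Sigma$, observed along one trajectory.

**Lemma B.2.** $K\circ C\preceq4J^2F^{-1}$.

*Proof.* Fix a vector $v$ and let $w=(H\Sigma H^\top)^{-1}HF^{-1}v\in\mathbb R^L$. Then

$$\mathbb E[H^\top w]=v,\qquad\mathbb E[w^\top H\Sigma H^\top w]=v^\top F^{-1}v.$$

The first identity says that $\mathbb E[w_k\mid e_k]=v(e_k)/p(e_k)$. For a fixed vector $h$, Lemma B.1 with $W_k=w_kh(e_k)$ gives

$$v^\top(K\circ hh^\top)v\le4J\sum_I\mathbb E\Big(\sum_{k\in I,\,k<L}w_kh(e_k)\Big)^2 .$$

Now average over $h\sim\mathcal N(0,C)$. The left side becomes $v^\top(K\circ C)v$. The right side becomes $4J^2\,\mathbb E[w^\top H\Sigma H^\top w]=4J^2v^\top F^{-1}v$. ∎

### B.3 An Unpredictable Adversary

**Lemma B.3.** *Fix $C\in\mathcal C$. For each $m$, there is an adversary for $m$ episodes such that:*

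1. *every learner has $\mathbb E\langle q_t,r_t\rangle=L/2$ in every episode;*
2. *on the covered pairs, $m^{-1/2}\sum_{t\le m}(r_t-\frac12)$ converges in 1-Wasserstein distance, as $m\to\infty$, to a centered Gaussian with covariance $\succeq(K\circ C)/(6J)^2$.*

*Proof.* Uncovered pairs always receive reward $1/2$, and all vectors below are indexed by the covered pairs. Let $H_t$ and $G_t$ be the matrices $H$ and $G$ of episode $t$. Set

$$\varepsilon=m^{-2/3},\qquad G_t^\varepsilon=H_t^\top(H_t\Sigma H_t^\top+\varepsilon\,\mathrm{Id})^{-1}H_t.$$

Draw $\theta_1,\theta'_t\sim\mathcal N(0,\varepsilon\,\mathrm{Id})$ and $\nu_t,\nu_t'\sim\mathcal N(0,\Sigma)$, all independently. With $y_t=\theta_t+\nu_t$ and $y_t'=\theta_t'+\nu_t'$, the adversary sets

$$r_t(e)=\mathbb 1\{y_t(e)>0\},\qquad\theta_{t+1}=\theta_t-\varepsilon G_t^\varepsilon y_t+\varepsilon G^\varepsilon_ty_t'.\tag{4}$$

*Part 1.* Let $\mathcal F_t$ be generated by the learner's random seed and by $(H_s,H_sy_s)_{s<t}$. This determines $q_t$. We show by induction that $\theta_t\sim\mathcal N(0,\varepsilon\,\mathrm{Id})$ conditionally on $\mathcal F_t$.

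Given $\mathcal F_t$ and $H_t$, the vectors $\theta_t$ and $H_ty_t$ are jointly Gaussian. The conditional mean of $\theta_t$ given $H_ty_t$ is $\varepsilon G_t^\varepsilon y_t$, so the residual $\theta_t-\varepsilon G_t^\varepsilon y_t$ is independent of $H_ty_t$. Update (4) adds an independent copy of the conditional mean to this residual. The result has law $\mathcal N(0,\varepsilon\,\mathrm{Id})$ and is independent of $H_ty_t$, which completes the induction.

By symmetry, $\mathbb E[r_t(e)\mid\mathcal F_t]=1/2$ for every pair. Part 1 follows.

*Part 2.* In this part, $\mathcal O(\cdot)$ hides constants that do not depend on $m$. Rearranging (4),

$$F\theta_t=G_t(\nu_t'-\nu_t)-\frac{\theta_{t+1}-\theta_t}\varepsilon+\big[(F-G_t)\theta_t+G_t\theta_t'\big]+(G^\varepsilon_t-G_t)(y'_t-y_t).$$

We sum over $t\le m$ and bound the expected norms of the last three terms.

- The first telescopes and contributes $\mathcal O(\varepsilon^{-1/2})$.
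- The bracket is a martingale difference with second moment $\mathcal O(\varepsilon)$. It contributes $\mathcal O(\sqrt{m\varepsilon})$.
- The last contributes $\mathcal O(m\varepsilon)$, because $\|G_t^\varepsilon-G_t\|\le\varepsilon J^2$.

All three are $\mathcal O(m^{1/3})$.

Next, let $\psi(x)=\mathbb P(\mathcal N(0,1)>-x)-\frac12$. It satisfies $|\psi(x)|\le|x|$ and $|\psi(x)-x/\sqrt{2\pi}|\le x^2$. The variables

$$r_t(e)-\mathbb 1\{\nu_t(e)>0\}-\psi(\theta_t(e))$$

are martingale differences with second moment at most $\mathbb E|\psi(\theta_t(e))|\le\sqrt\varepsilon$. Their sum is therefore $\mathcal O(m^{1/3})$ in $L^1$. Linearizing $\psi$ costs another $\mathcal O(m\varepsilon)=\mathcal O(m^{1/3})$. Altogether,

$$\mathbb E\Big\|\sum_{t\le m}\big(r_t-\tfrac12-\chi_t\big)\Big\|=\mathcal O(m^{1/3}),\qquad\chi_t=\tfrac12\operatorname{sign}(\nu_t)+\frac{F^{-1}G_t(\nu_t'-\nu_t)}{\sqrt{2\pi}} .$$

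The vectors $\chi_t$ are i.i.d. and centered, and their law does not depend on $m$. The term containing $\nu'_t$ is uncorrelated with the others, and $G_t\Sigma G_t=G_t$. By Lemma B.2,

$$\operatorname{Cov}(\chi_t)\succeq\frac{F^{-1}}{2\pi}\succeq\frac{K\circ C}{8\pi J^2}\succeq\frac{K\circ C}{(6J)^2}.$$

The central limit theorem gives weak convergence of $m^{-1/2}\sum_t\chi_t$. Bounded second moments upgrade it to 1-Wasserstein convergence. ∎

### B.4 Proof of Theorem 3.1

Fix $n\ge1$ and $\alpha>0$, and let $V_j=\mathcal T_{K/n}^{\,j}\Phi_B$. These functions are convex and $\sqrt L$-Lipschitz. The set $\mathcal C$ is compact and the matrix square root is continuous. Hence there is a finite $\mathcal C_\alpha\subseteq\mathcal C$ such that restricting the maximum in $\mathcal T_{K/n}V_j$ to $\mathcal C_\alpha$ loses at most $\alpha$, for every $j$ and at every point.

Split the episodes into $n$ blocks of length $m=\lfloor T/n\rfloor$, and give reward $1/2$ in the leftover episodes. Let

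$$\Xi_j=\frac{6J}{\sqrt T}\sum_{t\le jm}\big(r_t-\tfrac12\big).$$

In block $j$, the adversary selects the best $C\in\mathcal C_\alpha$ for $(\mathcal T_{K/n}V_{n-j})(\Xi_{j-1})$. It then runs the strategy of Lemma B.3 with fresh randomness.

Given the past, the increment $\Xi_j-\Xi_{j-1}$ is within Wasserstein distance $o(1)$ of a centered Gaussian with covariance $\succeq(K\circ C)/n$. This error is uniform because $\mathcal C_\alpha$ is finite. By convexity and the Lipschitz property,

$$\mathbb E\,V_{n-j}(\Xi_j)\ge\mathbb E\,V_{n-j+1}(\Xi_{j-1})-\alpha-o(1).$$

Hence $\mathbb E\,\Phi_B(\Xi_n)\ge V_n(0)-n\alpha-o(1)$.

Part 1 of Lemma B.3, applied conditionally on the earlier blocks, shows that the learner's expected total reward is $LT/2$. Since every comparator has total mass $L$,

$$\mathbb E\max_{q\in\Pi}\Big[R_T(q)-\frac{\sqrt T}{6J}B(q)\Big]=\frac{\sqrt T}{6J}\,\mathbb E\,\Phi_B(\Xi_n).$$

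Let $T\to\infty$, then let $\alpha\to0$, and finally take the supremum over $n$. ∎

## C Efficient Algorithm with Unknown Policy

We first recall three standard martingale inequalities. We then decompose the regret of one epoch and bound each term.

**Lemma C.1.** *Let $V_t$ be bounded and determined by the end of episode $t$, and fix $\mu>0$. Each statement below holds with probability at least $1-e^{-\iota}$.*

- *(i) If $V_t\ge0$, then $\sum_t(V_t-\mathbb E_tV_t)\le\iota/\mu+\frac\mu2\sum_tV_t^2$.*
- *(ii) If $V_t\ge0$, then $\sum_t(\mathbb E_tV_t-V_t)\le\iota/\mu+\frac\mu2\sum_t\mathbb E_tV_t^2$.*
- *(iii) If $\mathbb E_tV_t=0$ and $\mu V_t\le1$, then $\sum_tV_t\le\iota/\mu+\mu\sum_t\mathbb E_tV_t^2$.*

*Proof.* Use, respectively, $e^{x-x^2/2}\le1+x$ for $x\ge0$, then $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $e^x\le1+x+x^2$ for $x\le1$. With $x=\mu V_t$ and $1+y\le e^y$, each gives an exponential supermartingale. Apply Markov's inequality. ∎

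### C.1 Regret Decomposition

Fix the epoch that starts after episode $n$. All sums over $t$ refer to this epoch. Let $N'=\sum_tZ_t$, and let $S$ be the final value of $S_t$.

A binomial variable with mean $\mu$ exceeds $\mu+\sqrt{2\mu\iota}+\iota$ with probability at most $e^{-\iota}$. It falls below $\mu-\sqrt{2\mu\iota}$ with probability at most $e^{-\iota}$. Thus, outside three such events per pair,

$$|\sqrt N-\sqrt{np}|\le2\sqrt\iota,\qquad\sqrt{N'}\le\sqrt{np}+2\sqrt\iota.$$

We work on this event. It gives $\sqrt{np}+2\sqrt\iota\le\sqrt{nu}\le\sqrt{np}+6\sqrt\iota$, and in particular $N'\le nu$. Hence, entrywise,

$$p\le u,\qquad w\le\omega_n:=\min\{n,\sqrt{n/p}\},\qquad\sum_ty_t^2\le w^2,\qquad\sum_t\mathbb E_ty_t^2\le w^2,\tag{5}$$

$$n(1-p/u)\le2n\big(1-\sqrt{p/u}\big)\le12\sqrt\iota\,w.\tag{6}$$

We decompose the regret of the epoch as

$$\sum_t\langle q-q_t,r_t\rangle=\underbrace{\sum_t\langle q_t,\hat r_t-r_t\rangle}_{①}+\underbrace{\sum_t\langle q-q_t,\hat r_t\rangle}_{②}+\underbrace{\sum_t\langle q,r_t-\hat r_t\rangle}_{③}.$$

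**Bound on ①.** Fix a pair and omit it from the notation. Let $V_t=q_ty_t$, so that $\mathbb E_tV_t\le q_tr_t$. Apply Lemma C.1(i) with $\mu=\sqrt\iota\,d\,2^{-i}$ for all integers $0\le i\le\log_2(2dT)$.

By (5), $1\le d\sqrt S\le2dT$. The index with $2^i\le d\sqrt S<2^{i+1}$ gives $\sum_t(V_t-q_tr_t)\le2\sqrt{\iota S}$. On the other hand,

$$\sum_t(V_t-q_t\hat r_t)=2\sqrt\iota\sum_t\frac{V_t^2}{\sqrt{S_t}}\ge2\sqrt\iota\,\frac{S-d^{-2}}{\sqrt S}\ge2\sqrt{\iota S}-\frac{2\sqrt\iota}d .$$

Subtracting and summing over the pairs gives ① $\le2\sqrt\iota$.

**Bound on ②.** We have $|\hat r_t|\le2\sqrt\iota\,y_t$, so $|\hat r_t|/w\le2\sqrt\iota/\sqrt{nu}\le1/2$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$D_w(q\|q_t)-D_w(q\|\tilde q_{t+1})=\big\langle q,w\ln(1+\hat r_t/w)\big\rangle-\langle q_t,\hat r_t\rangle\ge\langle q-q_t,\hat r_t\rangle-\langle q,\hat r_t^2/w\rangle.$$

The Pythagorean inequality for Bregman projections gives $D_w(q\|q_t)\le D_w(q\|\tilde q_t)$. Moreover, $D_w(q\|\tilde q_{n+1})\le\langle q,w\rangle\ln(dT)+1$, and (5) gives $\sum_t\hat r_t^2\le4\iota w^2$. Telescoping yields ② $\le4.5\,\iota\langle q,w\rangle+1$.

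**Bound on ③.** Again fix a pair. By (6), $\sum_t(r_t-\mathbb E_ty_t)\le12\sqrt\iota\,w$. The value $\mu=\sqrt{2\iota}/w$ is fixed at the start of the epoch, so Lemma C.1(ii) and (5) give $\sum_t(\mathbb E_ty_t-y_t)\le\sqrt{2\iota}\,w$. By Cauchy–Schwarz,

$$\sum_t(y_t-\hat r_t)\le2\sqrt\iota\Big(\sum_ty_t^2\Big)^{1/2}\Big(\sum_t\frac{S_t-S_{t-1}}{S_t}\Big)^{1/2}\le2w\sqrt{\iota\ln(d^2S)}\le2\iota w.$$

Since $\iota\ge2\ln4$, we obtain ③ $\le10.5\,\iota\langle q,w\rangle$.

### C.2 Proof of Theorem 4.1

We excluded at most $6+\log_2(dT)\le6dT$ events per pair and epoch, and none of them depends on $q$. Their total probability is at most $6d^2T^2e^{-\iota}\le\delta$.

Outside these events, the regret of an epoch is at most

$$15\iota\langle q,w\rangle+1+2\sqrt\iota\le17\iota\langle q,\omega_n\rangle,$$

where we used $\langle q,\omega_n\rangle\ge L\ge1$. We have $\omega_n\le\sqrt{n/T}\,\omega_T$, and the factors $\sqrt{n/T}$ sum to at most $2+\sqrt2$ over the epochs. The first episode costs at most $L\le\langle q,\omega_T\rangle$. Hence $R_T(q)\le60\iota\langle q,\omega_T\rangle$.

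The second inequality of the theorem follows from Cauchy–Schwarz and $\sum_eq(e)=L$. ∎

## D Instance-Optimal Algorithm with Unknown Policy

In this appendix, $\mathcal O(\cdot)$ hides a fixed polynomial in $d/\tau$, and $\|\cdot\|$ is the Euclidean or operator norm. Adding a constant to $B$ does not change Algorithm 3, so we assume $B=B^*$. Then $B$ is admissible and nonnegative. We also assume $\Pi_\tau\neq\emptyset$, since otherwise there is nothing to prove.

Let $\mathcal H$ be the event that, for all $t\le T$ and all pairs $e,f$, the average $\frac1t\sum_{s\le t}Z_s(e)Z_s(f)$ is within $\sqrt{\iota/t}$ of its mean. By Hoeffding's inequality, $\mathbb P(\mathcal H)\ge1-2d^2Te^{-2\iota}\ge1-\delta/8$.

Let $\mathcal G$ be the event, determined by the warm-up, that

$$\|\hat p_{n_0}-p\|_\infty\le\tau/4\qquad\text{and}\qquad K\preceq\tilde K\preceq K+\mathrm{Id}\ \text{ on }\hat{\mathcal E}.$$

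On $\mathcal G$, we have $\Pi_\tau\subseteq\hat\Pi$, and $p\ge\tau/4$ on $\hat{\mathcal E}$.

As long as the denominators exceed $\tau/8$, the entries of $1/p$ and $K$ are $\mathcal O(1)$-Lipschitz functions of the visit probabilities. So there is $c_1=\mathcal O(1)$ such that, if $n_0\ge c_1\iota$, then $\mathcal H$ implies both $\mathcal G$ and

$$\|1/\hat p_t-1/p\|=\mathcal O\big(\sqrt{\iota/t}\big)\quad\text{on }\hat{\mathcal E},\text{ for all }t\ge n_0.\tag{7}$$

If $n_0<c_1\iota$, then $R_T\le LT=\mathcal O(\iota^4)$ and the theorem holds trivially. We therefore assume $n_0\ge c_1\iota$.

From now on, we condition on a warm-up in $\mathcal G$, index vectors by $\hat{\mathcal E}$, and let sums run over $n_0<t\le T$. The restriction of $B$ to $\hat\Pi$ remains admissible. Indeed, shrinking the class lowers $\Phi_B$, and every correlation matrix on $\hat{\mathcal E}$ extends to all the covered pairs. Finally, $K(e,e)\ge1$ gives, for every $C\in\mathcal C$,

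$$\mathrm{Id}\preceq2\tilde K\circ C\preceq4K\circ C',\qquad C'=(C+\mathrm{Id})/2\in\mathcal C.\tag{8}$$

### D.1 Properties of the Potentials

**Lemma D.1.** *The functions $\bar U_k$ are convex and smooth, and they satisfy the following.*

1. *$\nabla\bar U_k\in\operatorname{conv}\hat\Pi$, $\ \|\nabla^2\bar U_k\|=\mathcal O(T^{-1/2})$ and $\|\nabla^3\bar U_k\|=\mathcal O(1/T)$.*
2. *$\bar U_0\ge U_0$ and $\bar U_{T-n_0}(0)\le0$.*
3. *For all $\xi$ and $C\in\mathcal C$, $\ \bar U_k(\xi)+\operatorname{tr}\big(\nabla^2\bar U_k(\xi)(K\circ C)\big)\le\bar U_{k+1}(\xi)+\mathcal O(1/T)$.*

*Proof.* Part 1. The function $U_0$ is convex and satisfies $f(\xi+v)-f(\xi)\le\max_{q\in\hat\Pi}\langle q,v\rangle$ for all $\xi,v$. Both properties are preserved by translations, averages and maxima. Hence $\nabla\bar U_k\in\operatorname{conv}\hat\Pi\subseteq\Delta(P)$. This step does not use $\mathcal G$, so the algorithm is always well defined. Since $\|\nabla U_k\|\le\sqrt L$ almost everywhere, differentiating the Gaussian density once or twice gives the other two bounds.

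Part 2. The first claim is Jensen's inequality. The left side of (8), applied $T$ times, gives $\bar U_k\le U_{k+T}$. Also $U_k\le U_{k+1}$. Since $4/\beta^2=1/(2T)$, the right side of (8) and a rescaling by $\beta$ give

$$\bar U_{T-n_0}(0)\le U_{2T}(0)\le\beta\big(\mathcal T^{2T}_{K/(2T)}\Phi_B\big)(0)\le0 .$$

Part 3. Let $g\sim\mathcal N(0,2\tilde K\circ C)$. By Fubini's theorem, $\mathbb E\,\bar U_k(\xi+g)\le\bar U_{k+1}(\xi)$. Expand the left side to second order. The remainder is $\mathcal O(1/T)$ by Part 1. The claim follows from $\tilde K\circ C\succeq K\circ C$ and $\nabla^2\bar U_k\succeq0$. ∎

**Lemma D.2.** *For every $q\in\hat\Pi$, $\ \|q-q_0\|_{\tilde K}\le4B(q)$.*

*Proof.* Let $v=q-q_0$, and choose $C\in\mathcal C$ with $\|v\|_{\tilde K}^2=v^\top(\tilde K\circ C)v$, as in Appendix B.1. Let $g\sim\mathcal N(0,K\circ C')$. By (8), $\langle v,g\rangle$ has variance at least $\|v\|^2_{\tilde K}/2$. Admissibility with $n=1$, together with $B(q_0)\le B(q)$, gives

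$$0\ge\mathbb E\max\{\langle q,g\rangle,\langle q_0,g\rangle\}-B(q)\ge\|v\|_{\tilde K}/\sqrt{4\pi}-B(q).\qquad∎$$

The next lemma will be applied twice, to the reward estimates and to their noise.

**Lemma D.3.** *Let $\lambda\le3\sqrt\iota$. Let $z_t$ be adapted, with $\|z_t\|=\mathcal O(1)$ and $\mathbb E_t[z_tz_t^\top]\preceq2K\circ C_t$ for some $C_t\in\mathcal C$. Let $q_t\in\operatorname{conv}\hat\Pi$ be any predictable sequence, and define $S_t$ and $h_t$ from it as in Algorithm 3. Set*

$$\xi_t=\sum_{s=n_0+1}^t(z_s-\lambda h_s),\qquad\mathrm{Err}=\sum_t\|q_t-\nabla\bar U_{T-t}(\xi_{t-1})\|.$$

*There is a sum $M$ of martingale differences of size $\mathcal O(T^{-1/2})$ such that, for all $q\in\hat\Pi$,*

$$\sum_t\langle q-q_t,z_t\rangle\le\big(\beta+4\lambda\sqrt{T\iota}\big)B(q)-\lambda\sqrt{S_T}+M+\mathcal O\big(\iota^2+\sqrt\iota\,\mathrm{Err}\big).$$

*Proof.* Let $\rho_t=\|q_t-q_0\|_{\tilde K}$. The entries of $\tilde K$ are at most $n_0+\frac12$, and $\|q_t-q_0\|_1\le2L$. So $S_T\le(4dT)^2$, and $\sum_t\rho_t^2/S_t\le\ln S_T\le\iota$. Since $\|h_t\|^2\le\|\tilde K\|\rho_t^2/S_t$, we get $\|h_t\|=\mathcal O(1)$ and $\sum_t\|h_t\|^2=\mathcal O(\iota)$.

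Write $f=\bar U_{T-t}$ and $Q_t=\nabla^2f(\xi_{t-1})$. Expand $f$ to second order along $z_t$, and then to first order along $-\lambda h_t$. By Lemma D.1(1) and $2T^{-1/2}\lambda\|h_t\|\le1/T+\lambda^2\|h_t\|^2$,

$$f(\xi_t)\le f(\xi_{t-1})+\langle\nabla f(\xi_{t-1}),z_t-\lambda h_t\rangle+\tfrac12z_t^\top Q_tz_t+\mathcal O\big(1/T+\lambda^2\|h_t\|^2\big).$$

By Lemma D.1(3),

$$f(\xi_{t-1})+\tfrac12\mathbb E_t[z_t^\top Q_tz_t]\le\bar U_{T-t+1}(\xi_{t-1})+\mathcal O(1/T).$$

Let $M=\frac12\sum_t\big(z_t^\top Q_tz_t-\mathbb E_t[z_t^\top Q_tz_t]\big)$. We sum over $t$, telescope, and use Lemma D.1(2) at both ends. Replacing the gradients with $q_t$ then gives

$$\sum_t\langle q-q_t,z_t-\lambda h_t\rangle\le\beta B(q)+M+\mathcal O\big(\iota^2+\sqrt\iota\,\mathrm{Err}\big).$$

It remains to bound the penalty. We have $\langle q_t-q_0,h_t\rangle=\rho_t^2/\sqrt{S_t}$. Cauchy–Schwarz gives $\langle q-q_0,h_t\rangle\le\|q-q_0\|_{\tilde K}\,\rho_t/\sqrt{S_t}$ and $\sum_t\rho_t/\sqrt{S_t}\le\sqrt{T\iota}$. By Lemma D.2,

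$$\sum_t\langle q-q_t,h_t\rangle\le4B(q)\sqrt{T\iota}-\sqrt{S_T}+1 .$$

Multiply this by $\lambda$ and add it to the previous inequality. ∎

### D.2 Proof of Theorem 5.1

Let $s_t=r_t-b_t$, whose entries lie in $[-1,1]$. The estimation noise is $\zeta_t=\tilde r_t-r_t=s_t(Y_t-1)$. Since $\mathbb E_tY_t=\mathbf 1$, we have $K\succeq\mathbf 1\mathbf 1^\top$ and

$$\mathbb E_t\zeta_t=0,\qquad\mathbb E_t[\zeta_t\zeta_t^\top]\preceq K\circ s_ts_t^\top,\qquad\mathbb E_t[\tilde r_t\tilde r_t^\top]\preceq K\circ(r_tr_t^\top+s_ts_t^\top).$$

Raising the diagonal of $\frac12(r_tr_t^\top+s_ts_t^\top)$ to one gives a matrix $C_t\in\mathcal C$. With this matrix, both $z_t=\tilde r_t$ and $z_t=-\zeta_t$ satisfy the assumptions of Lemma D.3.

First, apply the lemma to $z_t=\tilde r_t$ and the learner's sequence $q_t$. By (2),

$$\hat\xi_t-\xi_t=b_{t+1}(1/\hat p_t-1/p).$$

On $\mathcal H$, (7) and Lemma D.1(1) give $\mathrm{Err}=\sum_t\mathcal O\big(\sqrt{\iota/(tT)}\big)=\mathcal O(\sqrt\iota)$. In any case, $\mathrm{Err}=\mathcal O(T)$.

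Second, apply it to $z_t=-\zeta_t$ and the sequence defined recursively by $q_t'=\nabla\bar U_{T-t}(\xi'_{t-1})$. Primes refer to this second run, which exists only in the analysis and has $\mathrm{Err}'=0$.

We now use the identity

$$\langle q-q_t,r_t\rangle=\langle q-q_t,\tilde r_t\rangle+\langle q-q_t',-\zeta_t\rangle+\langle q_t-q_t',\zeta_t\rangle .$$

Let $N=\sum_t\langle q_t-q_0,\zeta_t\rangle$ and $N'=\sum_t\langle q_0-q'_t,\zeta_t\rangle$. For all $q\in\hat\Pi$,

$$\begin{aligned}R_T(q)\le{}&Ln_0+2\big(\beta+4\lambda\sqrt{T\iota}\big)B(q)+M+M'\\&+\big(N-\lambda\sqrt{S_T}\big)+\big(N'-\lambda\sqrt{S'_T}\big)+\mathcal O\big(\iota^2+\sqrt\iota\,\mathrm{Err}\big).\end{aligned}\tag{9}$$

*Part (a).* Take $\lambda=0$ and $\delta=1/T$. The variables $M,M',N,N'$ do not depend on $q$ and have mean zero given the warm-up. The complement of $\mathcal H$ contains that of $\mathcal G$ and has probability at most $1/T$. Hence $\mathbb E[\mathrm{Err}\,\mathbb 1_{\mathcal G}]=\mathcal O(\sqrt\iota)$. Since $R_T\le LT$ and $B\ge0$, the warm-ups outside $\mathcal G$ contribute at most $L$. The claim follows from (9) and $2\beta\le6\sqrt T$.

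*Part (b).* Take $\lambda=3\sqrt\iota$. By the Azuma–Hoeffding inequality, each of $M$ and $M'$ is at most $\mathcal O(\sqrt\iota)$ with probability at least $1-e^{-\iota}$.

The increments of $N$ are bounded by some $\kappa=\mathcal O(1)$. Their conditional variances are at most $\|q_t-q_0\|_K^2\le\|q_t-q_0\|_{\tilde K}^2$, so they sum to at most $S_T$. Apply Lemma C.1(iii) with $\mu=\min\{1/\kappa,\sqrt\iota\,2^{-i}\}$ for all integers $0\le i\le\log_2(4dT)$. The index with $2^i\le\sqrt{S_T}<2^{i+1}$ gives

$$N\le\kappa\iota+3\sqrt{\iota S_T}=\lambda\sqrt{S_T}+\mathcal O(\iota).$$

The same argument applies to $N'$.

The total failure probability is at most $\delta/8+(8+2\log_2(dT))e^{-\iota}\le\delta$. The coefficient of $B(q)$ in (9) is $(\sqrt{32}+24\iota)\sqrt T\le27\iota\sqrt T$, which concludes the proof. ∎

### D.3 The Variant of Remark 5.1

Take $\lambda=0$ and $\beta=\sqrt{8LT}$. Replace $\mathcal T_{2\tilde K}$ by convolution with $\mathcal N(0,\Lambda)$, where $\Lambda=2L\,\tilde K\circ\mathrm{Id}$. As in Appendix B.1, on $\mathcal G$ we have

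$$2\tilde K\circ C\preceq\Lambda\preceq4L\operatorname{diag}(1/p)\qquad\text{for all }C\in\mathcal C.$$

So Lemma D.1 still holds, with $U_{2T}(0)\le0$ now following from the lower bound in Proposition 3.1(1). The rest of the proof gives Theorem 5.1(a) with $6\sqrt{LT}$ in place of $6\sqrt T$.

The gradient $\nabla\bar U_k(\xi)$ is now the mean of a maximizer of $\langle q,\xi+g\rangle-\beta B(q)$ over $\hat\Pi$, with $g\sim\mathcal N(0,k\Lambda+T\,\mathrm{Id})$. The learner can play a single freshly sampled maximizer. This changes the regret by a mean-zero term that does not depend on the comparator, so the bound in expectation is unchanged.
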